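# Data-driven stabilization of switched linear systems: sharp certificates and adaptive sampling with global guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state feedback design for an unknown switched linear system with a known input matrix, using exact one-step transitions whose modes are not observed. Wang, Berger and Jungers bound the joint spectral radius by a sampled contraction rate times a factor that grows with the condition number $\kappa$ of the Lyapunov matrix. We show that the best such factor is $\sqrt{1+\kappa\tan^2\theta}$ when each mode is sampled on a covering of the sphere of radius $\theta$. Under uniform sampling in dimension $n$, certificates of this form need, in the worst case, order $(\kappa/\eta)^{(n-1)/2}$ samples to reach a factor $1+\eta$. We then remove $\kappa$ from the factor when initial states can be chosen adaptively and modes are drawn independently. With high probability, our scheme returns a feedback certified to be within $1+\eta$ of the best quadratic rate achievable with condition number at most $\bar\kappa$. For fixed dimension, accuracy, confidence and mode distribution, its expected number of samples is $O(\log\bar\kappa\,\log\log\bar\kappa)$. This number remains exponential in $n$. We also find the covering radius below which the data determine the system, give a convex design for covering data, and prove a second-order bound for sum of squares (SOS) Lyapunov functions.

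## I. Introduction

A switched linear system evolves according to one of several linear modes, and the active mode may change at every step [1]. Its stability under arbitrary switching is governed by the joint spectral radius (JSR), which is usually bounded through a common Lyapunov function [2]. Computing such a function requires a model, which is often unavailable.

For autonomous systems, [3], [4], [5] impose the Lyapunov inequality on sampled transitions only and derive probabilistic bounds on the JSR. Wang, Berger and Jungers [6] treat feedback design. Their main theorem applies to every feasible solution $(\gamma,P,K)$ of a non-convex sampled problem. It bounds the closed-loop JSR by $\gamma$ times an inflation factor that depends on $P$ and on how well the samples cover the sphere. This factor deteriorates with the condition number of $P$, and the alternating algorithm of [6] has no optimality guarantee.

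Later work has addressed conditioning and noise. Vuille, Berger and Jungers sample in adaptively chosen coordinates [7], [8] and report large empirical savings for autonomous systems. Convergence and global optimality of the adaptation are left open in [8, Sec. III-C]. The noisy-data bounds of [9] again depend on the conditioning of $P$.

In this paper, we determine the optimal inflation factor and then show how to avoid its dependence on $P$. All results assume exact data and a known, constant input matrix.

1. For a covering of radius $\theta$, the optimal factor is $\sqrt{1+\kappa(P)\tan^2\theta}$ (Theorems 1 and 2). For $M$ modes and $\theta>\pi/(2M)$, no method that allows for one more mode can do better in the worst case. For $\theta<\pi/(2M)$, the data determine the modes.
2. For covering data and a prescribed bound on $\kappa(P)$, linear and semidefinite programs give a feedback with a global approximation guarantee (Theorem 3).
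3. For uniform random samples, we find the number of samples needed to certify a given factor for all feasible solutions, up to a factor $n^2$ and logarithms (Theorem 4). It can grow like $\kappa(P)^{(n-1)/2}$.
4. Our main result, Theorem 5, is an adaptive scheme whose inflation factor does not depend on $P$. It reaches the best quadratic rate with $\kappa(P)\le\bar\kappa$ within a factor $1+\eta$, using $O(1+n\eta^{-2}\log\bar\kappa)$ batches at fixed confidence. It gives the type of guarantee asked for in [8], for a different algorithm, and it includes feedback design.
5. For SOS Lyapunov functions of fixed degree, we reduce the error from order $\theta$ to order $\theta^2$ (Theorem 6).

Identification offers another route. Cao, Qi and Wang [10] recover noiseless finite mixtures of linear regressions with Gaussian regressors and a known weight floor in polynomial time. For finitely many modes and exact independent samples, our bounds, which are exponential in $n$, do not compete with that approach. It does not apply to the deterministic data of Theorems 1–3 and 6. Nor does it apply to the atomless mode distributions allowed in Theorem 5, under which no matrix is sampled twice.

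Several ingredients are borrowed. Coverings and their convex hulls are used in [6], and sampling after a change of basis comes from [7], [8]. Measuring progress by traces and determinants is familiar from rescaling algorithms for conic feasibility [11], [12]. The polynomial argument in Theorems 2(a) and 6 is the one behind norming meshes [13] and the polynomial proofs [14], [15] of the equal-width case of the zone theorem [16].

Section II states the problem. Section III treats a fixed data set, and Section IV presents the adaptive scheme. Section V considers SOS Lyapunov functions, and Section VI compares the bounds numerically.

**Notation.** Throughout, $n\ge2$ and $\theta\in(0,\pi/2)$. The unit sphere of $\mathbb R^n$ is $\mathbb S$, with uniform probability measure $\mu$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^\top Px$. For $P\succ0$, $\|A\|_P$ is the induced norm and $\kappa(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$. The measure of the symmetric cap $\{z\in\mathbb S:|z^\top x|\ge\cos\theta\}$, $x\in\mathbb S$, is $\delta(\theta)$.

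## II. Preliminaries and problem statement

Consider the system
$$x(t+1)=A_{\sigma(t)}x(t)+Bu(t),\qquad A_{\sigma(t)}\in\mathcal A=\{A_1,\dots,A_M\}.$$
The matrix $B$ is known, while $\mathcal A$ and $\sigma$ are not. A feedback $u=Kx$ gives the closed-loop set $\mathcal A_K=\{A+BK:A\in\mathcal A\}$, whose JSR is denoted by $\rho(\mathcal A_K)$. For every $P\succ0$ [2, Prop. 2.8],
$$\rho(\mathcal A_K)\le\max_{A\in\mathcal A}\|A+BK\|_P. \tag{1}$$
For $\bar\kappa\ge1$, our benchmark is the model-based optimum
$$\gamma^*(\bar\kappa)=\min_{K,\ P\succ0,\ \kappa(P)\le\bar\kappa}\ \max_{A\in\mathcal A}\|A+BK\|_P. \tag{2}$$
The minimum is attained, because $P$ can be normalized and $BK$ can be restricted to a compact set.

The data form a finite set $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ with $x_i\in\mathbb S$ and $y_i=A_{\sigma_i}x_i$. The labels $\sigma_i$ are hidden. Following [6], we call $(\gamma,P,K)$ *feasible* if $\gamma\ge0$, $P\succ0$ and
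$$\|y_i+BKx_i\|_P\le\gamma\|x_i\|_P,\qquad i=1,\dots,N. \tag{3}$$

**Definition 1.** A finite set $Z\subset\mathbb S$ is a *$\theta$-covering* if every $x\in\mathbb S$ has some $z\in Z$ with $|z^\top x|\ge\cos\theta$. A matrix $A$ is *$\theta$-supported* by $\mathcal D$ if $\{x:(x,Ax)\in\mathcal D\}$ is a $\theta$-covering. The set $\mathcal D$ is a *$\theta$-covering sample* of $\mathcal A$ if each of its pairs is generated by a mode and each mode is $\theta$-supported.

This is the hypothesis of [6], where it is parametrized by $\epsilon=\delta(\theta)$. Under it, [6, Thm. 1] states that every feasible triple satisfies
$$\rho(\mathcal A_K)\le\frac{\gamma}{\max\{\varphi,\psi\}},\qquad \varphi=1-\kappa(P)(1-\cos\theta). \tag{4}$$
Here $\psi$ is the half-width of the central slab that contains a fraction $(\det P/\lambda_{\max}(P)^n)^{1/2}\cos^n\theta$ of the volume of the unit ball.

We will use the estimates
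$$n^{-1}\sin^{n-1}\theta\le\delta(\theta)\le\sin^{n-1}\theta. \tag{5}$$
To see them, write $\delta(\theta)=I(\theta)/I(\pi/2)$ with $I(\theta)=\int_0^\theta\sin^{n-2}\phi\,d\phi$. The lower bound follows from $I(\theta)\ge\sin^{n-1}\theta/(n-1)$ and $I(\pi/2)\le n/(n-1)$. The upper bound follows from the substitution $\sin\phi=\sin\theta\sin\phi'$.

We also recall a classical lemma of M. Riesz.

**Proposition 1** ([17, Sec. 5.1]). *If a real trigonometric polynomial $q$ of degree at most $k$ satisfies $q(0)=\max|q|$, then $q(\phi)\ge q(0)\cos k\phi$ for $|\phi|\le\pi/k$.*

## III. State feedback stabilization

This section considers a data set that is fixed before the design starts. We prove the sharp certificate, show that it is optimal, use it in a convex design, and then turn to random samples.

### A. The sharp certificate

The following lemma is a variance computation.

**Lemma 1.** *Let $W\succeq0$, let $|\cdot|$ be a norm on $\mathbb R^p$, and let finitely many pairs $(z_i,w_i)\in\mathbb S\times\mathbb R^p$ satisfy $|w_i|\le\|z_i\|_W$.*

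*(a) If $x\in\mathbb S$ and $\cos\theta\,(x,w)\in\operatorname{conv}\{\pm(z_i,w_i)\}$, then*
$$|w|^2\le\|x\|_W^2+\lambda_{\max}(W)\tan^2\theta .$$

*(b) If the $z_i$ form a $\theta$-covering and $w_i=Fz_i$ for a matrix $F$, then the hypothesis of (a) holds for every $x\in\mathbb S$ with $w=Fx$.*

*Proof.* (a) Let $(z,v)$ be a random element of $\{\pm(z_i,w_i)\}$ with mean $\cos\theta\,(x,w)$. Since $\|z\|=1$, we have $\mathbb E\|z-\mathbb Ez\|^2=\sin^2\theta$. By Jensen's inequality,
$$\cos^2\theta\,|w|^2\le\mathbb E\|z\|_W^2=\cos^2\theta\,\|x\|_W^2+\mathbb E\|z-\mathbb Ez\|_W^2\le\cos^2\theta\,\|x\|_W^2+\lambda_{\max}(W)\sin^2\theta .$$

(b) The support function of $\operatorname{conv}\{\pm z_i\}$ is at least $\cos\theta$ on $\mathbb S$. Hence this set contains $\cos\theta\,x$, and the claim follows by linearity of $F$. ∎

**Theorem 1.** *Let $\mathcal D$ be a $\theta$-covering sample of $\mathcal A$, and let $(\gamma,P,K)$ be feasible. Then every $A\in\mathcal A$ satisfies*
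$$(A+BK)^\top P(A+BK)\preceq\gamma^2\big(P+\lambda_{\max}(P)\tan^2\theta\,I\big).$$
*In particular,*
$$\rho(\mathcal A_K)\le\gamma\sqrt{1+\kappa(P)\tan^2\theta}. \tag{6}$$

*Proof.* Apply Lemma 1 to the pairs generated by $A$, with $F=A+BK$, $|\cdot|=\|\cdot\|_P$ and $W=\gamma^2P$. Then use $\lambda_{\max}(P)I\preceq\kappa(P)P$ and (1). ∎

**Remark 1.** Theorem 2(b) below implies that (6) is never worse than (4). For fixed $P$, the two agree to order $\theta^2$, so the gain occurs when $\kappa(P)\theta^2$ is not small. A central slab of half-width $\psi$ contains at least a fraction $\psi$ of the ball, whence $\psi\le\kappa(P)^{-1/2}\cos\theta$. Once $\varphi\le0$, the factor in (4) is therefore at least $\sqrt{\kappa(P)}/\cos\theta$, while that in (6) is of order $\sqrt{\kappa(P)}\tan\theta$.

### B. What a covering can certify

One may hope to improve (6) by using the data themselves, and not only the feasibility of a triple. Whether this is possible depends on a threshold.

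**Theorem 2.**

*(a) Let $\theta<\pi/(2M)$, and let $\mathcal D$ be a $\theta$-covering sample of a set $\mathcal A$ of $M$ modes. Then the matrices that are $\theta$-supported by $\mathcal D$ are exactly the modes.*

*(b) Let $\theta>\pi/(2M)$, $P\succ0$ and $t<\sqrt{1+\kappa(P)\tan^2\theta}$. There exist $B\neq0$, a set $\mathcal A$ of $M$ modes, a matrix $A_0$ and a data set $\mathcal D$ such that:*

- *$\mathcal D$ is a $\theta$-covering sample of both $\mathcal A$ and $\mathcal A'=\mathcal A\cup\{A_0\}$;*
- *$\|A\|_P\le1$ for all $A\in\mathcal A$, so that $(1,P,0)$ is feasible;*
- *$\rho(\mathcal A'_K)\ge t$ for every $K$.*

*Proof.* (a) Suppose that $A\notin\mathcal A$ is $\theta$-supported. For each $\sigma$, choose a nonzero row $a_\sigma^\top$ of $A-A_\sigma$. The nonzero form $f(x)=\prod_\sigma a_\sigma^\top x$ has degree $M$ and vanishes on the $\theta$-covering $\{x:(x,Ax)\in\mathcal D\}$. Let $x$ maximize $|f|$ on $\mathbb S$. Some zero $z$ of $f$ lies within angle $\theta$ of $x$. On a great circle through $x$ and $z$, $f$ is a trigonometric polynomial of degree at most $M$. Proposition 1 gives $|f(z)|\ge|f(x)|\cos M\theta>0$, a contradiction.

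(b) Use an orthonormal basis in which $P=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$. Choose $\theta'\in[\pi/(2M),\theta)$ such that $t_0:=(1+\kappa(P)\tan^2\theta')^{1/2}\ge t$. Put $A_0=t_0e_ne_n^\top$ and $B=e_1$. Then $e_n^\top(A_0+BK)=t_0e_n^\top$ for every $K$, which proves the third property.

Since $\theta<\pi/2$, we have $M\ge2$. Let $\theta'=\phi_1<\dots<\phi_M=\pi-\theta'$ be equally spaced. The spacing is at most $2\theta'$. Hence every point of $\mathbb S$ is within angle $\theta'$ of one of the hyperplanes
$$E_j=\{x:x_1\cos\phi_j=x_n\sin\phi_j\}.$$
Since $\theta'<\theta$, their union contains a finite $\theta$-covering $Z$. On $E_j$ we have $x_1^2\ge x_n^2\tan^2\theta'$, and so
$$\|A_0x\|_P^2=\lambda_nx_n^2+\lambda_1x_n^2\tan^2\theta'\le\|x\|_P^2 .$$

Let $\Pi_j$ be the $P$-orthogonal projection onto $E_j$, and put $A_j=A_0\Pi_j$. Then $\|A_j\|_P\le1$, and $A_j=A_0$ on $E_j$. These $M$ matrices are distinct: if two were equal, they would agree with $A_0$ on two different hyperplanes and hence everywhere, although $\|A_0\|_P\ge t_0>1$.

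Finally, let $\mathcal D=\{(z,A_jz):z\in Z,\ 1\le j\le M\}$. It contains $(z,A_0z)$ for all $z\in Z$, which proves the first property. If each observation must carry a single label, list every pair twice. ∎

The single mode $A_0$, sampled on $Z$, also shows that the factor in (6) is the smallest valid function of $(P,\theta)$.

### C. A convex design

The constraints (3) are not jointly convex. We replace the data by a finite set of matrices to which the model-based design applies. Let
$$G=\operatorname{conv}\{\pm(x_i,y_i)\},\qquad \widehat{\mathcal A}=\{A:\cos\theta\,(x_j,Ax_j)\in G,\ j=1,\dots,N\}.$$
For a $\theta$-covering sample, $\widehat{\mathcal A}$ contains $\mathcal A$ by Lemma 1(b). It is a polytope, because the $x_j$ span $\mathbb R^n$.

For each pair $(i,j)$, compute a maximizer and a minimizer of $x_i^\top Ax_j$ over $\widehat{\mathcal A}$. These are linear programs in $n^2+2N^2$ variables. Let $\mathcal V$ be the resulting set of at most $2N^2$ matrices, and let $(\hat\gamma,\hat P,\hat K)$ solve (2) with $\mathcal V$ in place of $\mathcal A$. With $S=P^{-1}$ and $Y=KS$, this is a bisection on $\gamma$ over the linear matrix inequalities
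$$I\preceq S\preceq\bar\kappa I,\qquad \begin{pmatrix}\gamma^2S&(AS+BY)^\top\\ AS+BY&S\end{pmatrix}\succeq0\quad(A\in\mathcal V).$$

**Theorem 3.** *Let $\mathcal D$ be a $\theta$-covering sample of $\mathcal A$, and put $t=1+\bar\kappa\tan^2\theta$. Let $\gamma_N$ be the infimum of $\gamma$ over all feasible triples with $\kappa(P)\le\bar\kappa$. Then*
$$\rho(\mathcal A_{\hat K})\le t\hat\gamma\le t^2\gamma_N\le t^2\gamma^*(\bar\kappa).$$

*Proof.* Let $A\in\mathcal A$ and $\hat S=\hat P^{-1}$. The number $x_i^\top(A+B\hat K)x_j$ lies between its values at two members of $\mathcal V$. Hence
$$|x_i^\top(A+B\hat K)x_j|\le\hat\gamma\|x_i\|_{\hat S}\|x_j\|_{\hat P}\qquad\text{for all }i,j.$$
The states $x_j$ form a $\theta$-covering. Apply Lemma 1 first in the right argument and then in the left one. Each application costs a factor $\sqrt t$, so $|h^\top(A+B\hat K)x|\le t\hat\gamma\|h\|_{\hat S}\|x\|_{\hat P}$ for all $h$ and $x$. Thus $\|A+B\hat K\|_{\hat P}\le t\hat\gamma$, and (1) gives the first inequality.

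Next, let $(\gamma,P,K)$ be feasible with $\kappa(P)\le\bar\kappa$, and let $A\in\widehat{\mathcal A}$. Lemma 1(a), applied to the pairs $(x_i,y_i+BKx_i)$, gives $\|(A+BK)x_j\|_P\le\sqrt t\,\gamma\|x_j\|_P$ for all $j$. A second application, now with part (b), gives $\|A+BK\|_P\le t\gamma$. Hence $\hat\gamma\le t\gamma_N$. The last inequality holds because a solution of (2) is feasible. ∎

### D. Probabilistic stability guarantees

Combining Theorem 1 with [6, Lemma 2] already improves [6, Cor. 1]. A nearly optimal bound requires the whole spectrum $\lambda_1\ge\dots\ge\lambda_n$ of $P$. For $t\ge1$, define
$$v_P(t)=\mu\Big\{x\in\mathbb S:(t^2-1)\lambda_nx_n^2>\sum_{i<n}\lambda_ix_i^2\Big\}.$$
This function is continuous and increases strictly from $0$ to $1$. Denote its inverse by $t_P$.

**Lemma 2.** *If $\gamma>0$, $t\ge1$ and $\|F\|_P\ge t\gamma$, then $\mu\{x:\|Fx\|_P>\gamma\|x\|_P\}\ge v_P(t)$.*

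*Proof.* Let $Q=F^\top PF-\gamma^2P$. Since $Q\succeq-\gamma^2P$, the $i$-th smallest eigenvalue of $Q$ is at least $-\gamma^2\lambda_i$. Evaluating $Q$ at a unit vector that attains $\|F\|_P$ shows that its largest eigenvalue is at least $(t^2-1)\gamma^2\lambda_n$. In an orthonormal eigenbasis of $Q$, we therefore have
$$x^\top Qx\ge\gamma^2\Big((t^2-1)\lambda_nx_n^2-\sum_{i<n}\lambda_ix_i^2\Big).$$
The claim follows from the rotation invariance of $\mu$. ∎

**Theorem 4.** *Let the pairs $(x_i,\sigma_i)$ be independent and uniform on $\mathbb S\times\{1,\dots,M\}$, and let $\epsilon,\beta\in(0,1)$.*

*(a) If*
$$N\ge\frac{4M}{\epsilon}\max\Big\{\log_2\frac{2M}\beta,\ n(n+1)\log_2\frac{13M}\epsilon\Big\},$$
*then, with probability at least $1-\beta$, every feasible triple satisfies $\rho(\mathcal A_K)\le\gamma\,t_P(\epsilon)$.*

*(b) If $N\le M/(2\epsilon)$, then for every $P\succ0$ there is a set of $M$ modes with JSR at least $t_P(\epsilon)$ for which $(1,P,0)$ is feasible with probability at least $1/2$.*

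*Proof.* (a) We use [18, Thm. 2.1]. Consider a class of sets of VC dimension at most $d$, satisfying the usual measurability condition. With probability at least $1-\beta'$, an independent sample of size at least
$$\max\{(4/\epsilon')\log_2(2/\beta'),\ (8d/\epsilon')\log_2(13/\epsilon')\}$$
meets every set of the class whose measure exceeds $\epsilon'$.

For fixed $\sigma$, the sets $\{x:x^\top Qx>0\}\times\{\sigma\}$ are the positivity sets of a vector space of functions of dimension $d=n(n+1)/2$. Their VC dimension is thus at most $d$. Take $\epsilon'=\epsilon/M$, $\beta'=\beta/M$ and a union bound over $\sigma$. On the resulting event, for every feasible triple and every mode $A$, the set $\{x:\|(A+BK)x\|_P>\gamma\|x\|_P\}$ has measure at most $\epsilon$. If $\gamma>0$, Lemma 2 and (1) give the claim. If $\gamma=0$, this forces $A+BK=0$.

(b) In an eigenbasis of $P$, take $A_1=t_P(\epsilon)e_ne_n^\top$. Let the other modes be distinct multiples $aI$ with $0\le a\le1$. A sample violates (3) for $(1,P,0)$ with probability $\epsilon/M$. No sample does so with probability at least $1-N\epsilon/M\ge1/2$. ∎

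**Remark 2.** Lemma 2 is attained for every $P$ by the matrix in (b). It is therefore the exact form of the determinant-based estimate in [3], [4], [9, Prop. 9]. That estimate gives a finite bound only if $\epsilon\,(\det P/\lambda_n^n)^{1/2}<1$, whereas $t_P(\epsilon)$ is finite for all $\epsilon<1$.

**Remark 3.** Let $P=\operatorname{diag}(\kappa,\dots,\kappa,1)$, $0<\eta<1$ and $t=\sqrt{1+3\eta}>1+\eta$. By (5), $v_P(t)\le(3\eta/\kappa)^{(n-1)/2}$. By Theorem 4(b), a guarantee $\rho(\mathcal A_K)\le(1+\eta)\gamma$ that holds with confidence above $1/2$ for all feasible triples with this $P$ requires
$$N>\frac M2\Big(\frac{\kappa}{3\eta}\Big)^{(n-1)/2}. \tag{7}$$

## IV. Adaptive sampling

We now show that the power of $\kappa$ in (7) disappears when the initial states can be chosen. We first describe the sampling model and the algorithm. We then prove that each batch makes progress on average, and deduce the guarantee.

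### A. Sampling model

Fix an accuracy $\eta\in(0,1/2]$ and put $\xi=\eta/50$.

**Assumption 1.** In each experiment, we choose $x$ and observe $y=Ax$. The hidden matrix $A$ is drawn, independently of $x$ and of the past, from an unknown law $\pi$ on $\operatorname{conv}\mathcal A$. An upper bound $M$ on the number of modes is known. So is a number $\alpha>0$ such that each set
$$\mathcal N_\sigma=(1-\xi)A_\sigma+\xi\operatorname{conv}\mathcal A$$
satisfies $\pi(\mathcal N_\sigma)\ge\alpha$.

Uniformly distributed modes, as in [6], satisfy this with $\alpha=1/M$. The assumption also covers polytopic uncertainty with a continuous law, in which case $\alpha$ depends on $\eta$.

### B. The algorithm

Given $\bar\kappa\ge1$ and $\beta\in(0,1)$, set
$$c=1-\frac\eta{10},\quad \theta=\frac{\sqrt\eta}3,\quad R=\Big\lceil\frac{32n\log\bar\kappa}{\eta^2}\Big\rceil+2,\quad J=\Big\lceil\log_2\frac2\beta\Big\rceil,$$
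$$\Lambda=\log\frac{2MJR}{\beta\,\delta(\theta/4)},\qquad \nu_0=\frac{\Lambda}{\alpha\,\delta(\theta/2)} .$$

**Algorithm 1** (one run). Set $P_0=I$. For $k=0,\dots,R-1$, perform the following round, with $L=P_k^{1/2}$.

1. Draw $r$ uniformly from $[0,n]$. Draw a Poisson number, with mean $\nu_0e^r$, of independent uniform points $z_i\in\mathbb S$. Observe the successors $y_i$ of the states $x_i=L^{-1}z_i$.
2. Compute the value $s_k$ and a minimizer $K_k$ of the second-order cone program
$$s_k=\min_K\max_i\|y_i+BKx_i\|_{P_k}. \tag{8}$$
For an empty batch, take $s_k=0$ and $K_k=0$.
3. If $s_k=0$, keep $P_{k+1}=P_k$. Otherwise, take a dual solution of (8). It consists of weights $p_i\ge0$ summing to one and vectors $h_i\in\mathbb S$ such that
$$\sum_ip_i\,(LB)^\top h_iz_i^\top=0,\qquad \sum_ip_i\,h_i^\top Ly_i=s_k. \tag{9}$$
Put $U=\sum_ip_iz_iz_i^\top$, $H=\sum_ip_ih_ih_i^\top$ and $\Delta=U-(1-\eta)H$. Update
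$$P_{k+1}=L\big(I+\tfrac\eta4\Delta\big)L .$$

Problem (8) is the distance from the point $(Ly_i)_i$ to a linear subspace, in the norm $\max_i\|\cdot\|$. Its minimum is therefore attained. The duality formula for the distance to a subspace gives (9), with dual vector $(p_ih_i)_i$. Ties are broken by any measurable rule, and all computations are assumed exact.

The matrices $U$ and $H$ are positive semidefinite with trace one. Hence
$$\operatorname{tr}\Delta=\eta,\qquad \|\Delta\|\le1,\qquad \operatorname{tr}\Delta^2\le2, \tag{10}$$
and in particular $P_{k+1}\succ0$.

### C. Probabilistic stability guarantees

Let $g_k=\min_K\max_{A\in\mathcal A}\|A+BK\|_{P_k}$. It is determined before round $k$, and $s_k\le g_k$. The first lemma shows that each round yields a certificate whose factor does not depend on $P_k$.

**Lemma 3.** *With probability at least $1-\beta/(2JR)$, round $k$ satisfies*
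$$g_k\le\max_{A\in\mathcal A}\|A+BK_k\|_{P_k}\le s_k/c. \tag{11}$$

*Proof.* We count caps as in [6, Lemmas 1 and 2]. A maximal packing gives at most $1/\delta(\theta/4)$ symmetric caps of radius $\theta/2$ that cover $\mathbb S$. Fix one cap and one $\sigma$. Given $r$, the number of samples with $z_i$ in the cap and hidden matrix in $\mathcal N_\sigma$ is Poisson with mean at least $\Lambda$. All these numbers are positive, except with probability at most $Me^{-\Lambda}/\delta(\theta/4)=\beta/(2JR)$. When they are, the points $z_i$ with matrix in $\mathcal N_\sigma$ form a $\theta$-covering, for each $\sigma$.

Write $F(A)=L(A+BK_k)L^{-1}$. Choose $\sigma$ to maximize $m=\|F(A_\sigma)\|$, and let $x$ be a leading right singular vector of $F(A_\sigma)$. Some sample has $|z_i^\top x|\ge\cos\theta$ and hidden matrix $(1-\xi)A_\sigma+\xi A'$ with $A'\in\operatorname{conv}\mathcal A$. We have $\|F(A_\sigma)z_i\|\ge m\cos\theta$ and $\|F(A')\|\le m$. Therefore
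$$s_k\ge\big((1-\xi)\cos\theta-\xi\big)m\ge\Big(1-\frac\eta{18}-\frac\eta{25}\Big)m\ge cm .$$
This is (11). ∎

The next lemma is the central step. It shows that, on average, the update barely increases $\operatorname{tr}(P_kS)$, where $S^{-1}$ is an unknown Lyapunov matrix. The error does not depend on the conditioning of $S$.

**Lemma 4.** *Suppose that $\gamma>0$, $S\succ0$ and $K_*$ satisfy $\|A+BK_*\|_{S^{-1}}\le\gamma$ for all $A\in\mathcal A$. Put $f_k=\max\{\gamma/\sqrt{1-\eta},\,cg_k\}$ and $\tilde S=LSL$. Then, conditionally on the earlier rounds,*
$$\mathbb E\big[\mathbf 1_{\{s_k\ge f_k\}}\operatorname{tr}(\Delta\tilde S)\big]\le\frac{2\log(1/c)}n\operatorname{tr}\tilde S. \tag{12}$$

*Proof.* Replace $A,B,K,S$ by $LAL^{-1},LB,KL^{-1},LSL$. This reduces the claim to the case $L=I$. We drop the index $k$ and put $\zeta=\log(1/c)$. By convexity, the hypothesis holds for all $A\in\operatorname{conv}\mathcal A$.

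Denote the hidden matrix of sample $i$ by $A^{(i)}$. Given $r$, the batch $\omega=\{(z_i,A^{(i)})\}$ is a Poisson process with intensity $\nu_0e^r\mu\otimes\pi$. For any finite configuration in $\mathbb S\times\operatorname{conv}\mathcal A$, define
$$s(\omega)=\min_K\max_i\|(A^{(i)}+BK)z_i\|,\qquad \ell(\omega)=\log\max\{s(\omega),f\}.$$
Adding points cannot decrease $\ell$. Since $s(\omega)\le g\le f/c$, all values of $\ell$ lie in $[\log f,\log f+\zeta]$.

For small $\varepsilon>0$, let $\Gamma=I-\varepsilon S\succ0$ and consider
$$\omega'=\big\{(\Gamma z_i/\|\Gamma z_i\|,\ A^{(i)})\big\}.$$
This configuration is used only in the analysis. We bound $\mathbb E[\ell(\omega')-\ell(\omega)]$ from both sides.

*Step 1: upper bound.* If $z$ is uniform on $\mathbb S$, then $\Gamma z/\|\Gamma z\|$ is the direction of a centered Gaussian vector with covariance $\Gamma^2$. Its density with respect to $\mu$ is
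$$v\mapsto(\det\Gamma)^{-1}\|\Gamma^{-1}v\|^{-n}.$$
Since $\Gamma\preceq I$, this density is at most $e^d$, where $d=-\log\det\Gamma=\varepsilon\operatorname{tr}S+O(\varepsilon^2)$. Given $r$, the process $\omega'$ is thus Poisson with intensity at most $\nu_0e^{r+d}\mu\otimes\pi$. Adding an independent Poisson process brings the intensity up to exactly this value.

Let $\bar\ell(r)$ be the mean of $\ell$ under the intensity $\nu_0e^r\mu\otimes\pi$. By monotonicity, $\mathbb E[\ell(\omega')\mid r]\le\bar\ell(r+d)$. Averaging over $r$ gives
$$\mathbb E[\ell(\omega')-\ell(\omega)]\le\frac1n\int_0^n\big(\bar\ell(r+d)-\bar\ell(r)\big)dr=\frac1n\Big(\int_n^{n+d}\bar\ell-\int_0^d\bar\ell\Big)\le\frac{d\zeta}n. \tag{13}$$

*Step 2: lower bound.* If $s(\omega)<f$, then $\ell(\omega')-\ell(\omega)\ge0$. Suppose now that $s=s(\omega)\ge f$. Put $a=\sqrt{\operatorname{tr}(US)}$ and $b=\sqrt{\operatorname{tr}(HS)}$, both at most $\|S\|^{1/2}$. By the first identity in (9), the number
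$$X=\sum_ip_i\,h_i^\top(A^{(i)}+BK)\Gamma z_i$$
does not depend on $K$. Taking $K$ optimal for $\omega'$ gives
$$X\le s(\omega')\sum_ip_i\|\Gamma z_i\|\le s(\omega')\sqrt{1-2\varepsilon a^2+\varepsilon^2\|S\|^2}.$$
Taking $K=K_*$ and using both identities in (9) gives
$$X=s-\varepsilon\sum_ip_i\,h_i^\top(A^{(i)}+BK_*)Sz_i .$$
The hypothesis yields
$$|h_i^\top(A^{(i)}+BK_*)Sz_i|\le\gamma\|h_i\|_S\|Sz_i\|_{S^{-1}}=\gamma\|h_i\|_S\|z_i\|_S.$$
By the Cauchy–Schwarz inequality and $\gamma\le\sqrt{1-\eta}\,s$, we obtain $X\ge s(1-\varepsilon\sqrt{1-\eta}\,ab)$. Combining the two estimates of $X$,
$$\ell(\omega')-\ell(\omega)\ge\log\frac{s(\omega')}s\ge\varepsilon\big(a^2-\sqrt{1-\eta}\,ab\big)-O(\varepsilon^2),$$
where the remainder is uniform in $\omega$. Finally,
$$a^2-\sqrt{1-\eta}\,ab\ge\tfrac12\big(a^2-(1-\eta)b^2\big)=\tfrac12\operatorname{tr}(\Delta S).$$
Take expectations, compare with (13), divide by $\varepsilon$ and let $\varepsilon\to0$. This proves (12). ∎

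We can now state the main result.

**Theorem 5.** *Let Assumption 1 hold, with $\eta\in(0,1/2]$, $\bar\kappa\ge1$ and $\beta\in(0,1)$. Perform $J$ independent runs of Algorithm 1. Let $(s,P,K)$ be the triple $(s_k,P_k,K_k)$ with the smallest $s_k$ over all runs and rounds. Then, with probability at least $1-\beta$,*
$$\rho(\mathcal A_K)\le\max_{A\in\mathcal A}\|A+BK\|_P\le\frac{s}{1-\eta/10}\le(1+\eta)\,\gamma^*(\bar\kappa). \tag{14}$$
*The expected total number of samples is at most*
$$\frac{3JR\Lambda}{\alpha}\Big(\frac{17}{\sqrt\eta}\Big)^{n-1}. \tag{15}$$

*Proof.* By Lemma 3, with probability at least $1-\beta/2$, (11) holds in all $JR$ rounds. Together with (1), this gives the first two inequalities in (14).

Let $(\gamma,S^{-1},K_*)$ solve (2). If $\gamma=0$, then every $s_k$ is zero and the last inequality is trivial. Assume $\gamma>0$. The rest of the proof has three steps.

*Step 1: progress in one round.* For $P\succ0$, define
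$$\Phi(P)=n\log\frac{\operatorname{tr}(PS)}n-\log\det(PS).$$
The inequality of arithmetic and geometric means gives $\Phi\ge0$. Moreover, $\Phi(I)\le n\log\bar\kappa$. When $s_k>0$,
$$\Phi(P_{k+1})-\Phi(P_k)=n\log\Big(1+\frac\eta4\frac{\operatorname{tr}(\Delta\tilde S)}{\operatorname{tr}\tilde S}\Big)-\log\det\Big(I+\frac\eta4\Delta\Big).$$
Use (10) and the inequalities $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. The log-determinant is at least $\eta^2/4-\eta^2/8$, so
$$\Phi(P_{k+1})-\Phi(P_k)\le\frac{n\eta}4\frac{\operatorname{tr}(\Delta\tilde S)}{\operatorname{tr}\tilde S}-\frac{\eta^2}8 .$$

Let $\mathcal E_k$ be the event that $s_j\ge f_j$ for all $j\le k$, and let $\mathcal E_{-1}$ be the sure event. Since $\log(1/c)\le\eta/8$, Lemma 4 gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_k}(\Phi(P_{k+1})-\Phi(P_k))\big]\le\frac{\eta^2}{16}\mathbb P(\mathcal E_{k-1})-\frac{\eta^2}8\mathbb P(\mathcal E_k). \tag{16}$$

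*Step 2: number of rounds.* Let $T=\sum_{k=0}^{R-1}\mathbf 1_{\mathcal E_k}$. The events $\mathcal E_k$ are nested, so the left sides of (16) add up to $\mathbb E\Phi(P_T)-\Phi(I)\ge-n\log\bar\kappa$. Hence
$$-n\log\bar\kappa\le\frac{\eta^2}{16}(1+\mathbb ET)-\frac{\eta^2}8\mathbb ET .$$
It follows that $\mathbb ET\le16n\eta^{-2}\log\bar\kappa+1\le R/2$. By Markov's inequality, a run contains a round with $s_k<f_k$ with probability at least $1/2$. Some run contains such a round with probability at least $1-2^{-J}\ge1-\beta/2$.

If (11) holds in that round, then $s_k\ge cg_k$. The inequality $s_k<f_k$ then forces $s_k<\gamma/\sqrt{1-\eta}$. Therefore
$$\frac sc\le\frac{\gamma}{(1-\eta/10)\sqrt{1-\eta}}\le(1+\eta)\gamma .$$
For the last step, the coefficient of $\gamma$ in the middle expression is convex in $\eta$. It equals $1$ at $\eta=0$ and is below $3/2$ at $\eta=1/2$. This proves (14).

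*Step 3: number of samples.* The mean batch size is $\nu_0(e^n-1)/n$. By (5), it is at most $e^n\Lambda/(\alpha\sin^{n-1}(\theta/2))$. Since $\sin(\theta/2)\ge\sqrt\eta/6.1$ and $6.1\,e<17$, we obtain (15). ∎

**Remark 4.** We have $\Lambda=O(n\log(1/\eta)+\log(M/\beta)+\log\log(3\bar\kappa))$. With the other parameters fixed, (15) is thus $O(\log\bar\kappa\,\log\log\bar\kappa)$ as $\bar\kappa\to\infty$, to be compared with (7). Unlike (4), the bound (14) also controls the distance to the global optimum of the design problem. The price is the factor $\eta^{-2}$ in $R$ and a larger base in the exponential. For well-conditioned problems, uniform sampling can remain cheaper.

## V. SOS Lyapunov framework

An SOS Lyapunov function of degree $2d$ has the form $V(x)=\|x^{[d]}\|_P^2$ with $P\succ0$. Here $x^{[d]}$ is the vector of monomials of degree $d$, scaled so that $\|x^{[d]}\|=\|x\|^d$. Such a function need not be convex. The certificate of [6, Thm. 2] therefore uses a sensitivity argument, which gives an error of order $\theta$ and involves the unknown norms $\|A+BK\|$. Proposition 1 removes both drawbacks.

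**Theorem 6.** *Let $\mathcal D$ be a $\theta$-covering sample of $\mathcal A$, with $d\theta<\pi/2$. Let $V$ be a positive definite form of degree $2d$, and put $\chi=\max_{\mathbb S}V/\min_{\mathbb S}V$. If $\gamma\ge0$ and $V(y_i+BKx_i)\le\gamma^{2d}V(x_i)$ for all $i$, then*
$$\rho(\mathcal A_K)\le\gamma\big(1+\chi\tan^2(d\theta)\big)^{1/(2d)}.$$
*For $V(x)=\|x^{[d]}\|_P^2$, one has $\chi\le\kappa(P)$.*

*Proof.* Fix a mode $A$ and let $f(x)=V((A+BK)x)-\gamma^{2d}V(x)$. Put $a=\max_{\mathbb S}f$ and $b=\gamma^{2d}\max_{\mathbb S}V$, so that $-b\le f\le a$ on $\mathbb S$. We claim that $a\le b\tan^2(d\theta)$, and we may assume $a>0$.

Since $f$ is even, there is a point $z\in\mathbb S$ with $f(z)\le0$ at some angle $\phi\le\theta$ from a maximizer of $f$. Consider a great circle through both points. On it, $f-(a-b)/2$ is a trigonometric polynomial of degree at most $2d$, and it attains its maximum modulus $(a+b)/2$ at the maximizer. By Proposition 1,
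$$0\ge f(z)\ge\frac{a-b}2+\frac{a+b}2\cos(2d\phi)=a\cos^2(d\phi)-b\sin^2(d\phi).$$
This proves the claim. By homogeneity,
$$V((A+BK)x)\le\gamma^{2d}\big(1+\chi\tan^2(d\theta)\big)V(x)\qquad\text{for all }x.$$
Iterating along products of modes and using the positive definiteness of $V$ gives the bound on the JSR. The bound on $\chi$ follows from $\|x^{[d]}\|=1$ on $\mathbb S$. ∎

For $d=1$, this is (6). We do not claim that the constant is optimal for $d\ge2$.

## VI. Numerical comparison

The table evaluates the two inflation factors at $\theta=0.1$. It holds in every dimension. The lower bound in the last column comes from Remark 1.

| $\kappa(P)$ | 10 | 100 | 400 |
|---|---|---|---|
| Factor in (4), from [6] | 1.053 | 1.998 | more than 20 |
| Factor in (6) | 1.049 | 1.417 | 2.242 |

The first experiment of [6] has $n=2$, $M=3$ and $N=2000$, which gives $\theta\approx0.05$ at 99% confidence. This is well below the threshold $\pi/6$ of Theorem 2(a). On the covering event, those data determine the three modes exactly.

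We report no simulations of Algorithm 1, and its constants have not been optimized.

## VII. Conclusions

We have determined the optimal inflation factor for sampled quadratic Lyapunov inequalities on a covering, and the covering radius below which the data determine the system. Under uniform sampling, certificates that use only feasibility can require a number of samples that grows as a power of the condition number. When initial states can be chosen and modes are drawn independently, an adaptive scheme reduces this dependence to a nearly logarithmic one. It also approaches the global optimum of the quadratic design problem. The sample bounds remain exponential in the dimension, and the extension to noisy measurements is open.

## References

[1] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[2] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

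[3] J. Kenanian, A. Balkan, R. M. Jungers and P. Tabuada, "Data driven stability analysis of black-box switched linear systems," *Automatica*, 109:108533, 2019.

[4] G. O. Berger, R. M. Jungers and Z. Wang, "Chance-constrained quasi-convex optimization with application to data-driven switched systems control," *Proc. L4DC*, PMLR 144:571–583, 2021.

[5] A. Rubbens, Z. Wang and R. M. Jungers, "Data-driven stability analysis of switched linear systems with sum of squares guarantees," *IFAC-PapersOnLine*, 54(5):67–72, 2021.

[6] Z. Wang, G. O. Berger and R. M. Jungers, "Data-driven control of switched linear systems with probabilistic stability guarantees," arXiv:2103.10823. Journal version: "Data-driven control of unknown switched linear systems using scenario optimization," *IEEE Trans. Autom. Control*, 69(11):7310–7325, 2024. Statement numbers refer to the arXiv version.

[7] A. Vuille, G. O. Berger and R. M. Jungers, "Data-driven stability analysis of switched linear systems using adaptive sampling," *IFAC-PapersOnLine*, 58(11):31–36, 2024.

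[8] A. Vuille, G. O. Berger and R. M. Jungers, "A stochastic-optimization-based adaptive-sampling scheme for data-driven stability analysis of switched linear systems," arXiv:2508.21617.

[9] A. Vuille, G. O. Berger and R. M. Jungers, "Direct vs. indirect data-driven control: case-study of switched systems stability," arXiv:2608.20207.

[10] Y. Cao, H. Qi and H. Wang, "Learning mixtures of linear regressions in polynomial time," arXiv:2612.50967.

[11] J. Peña and N. Soheili, "Solving conic systems via projection and rescaling," arXiv:1512.06154.

[12] S. Chubanov, "A polynomial projective algorithm for convex feasibility problems with positive-definite constraints," arXiv:2506.15484.

[13] P. Leopardi, A. Sommariva and M. Vianello, "Optimal polynomial meshes and Caratheodory–Tchakaloff submeshes on the sphere," arXiv:1612.04952.

[14] Y. Zhao, "Exploring a planet, revisited," arXiv:2110.04376. This note simplifies an argument of O. Ortega-Moreno.

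[15] A. Glazyrin, R. Karasev and A. Polyanskii, "Covering by planks and avoiding zeros of polynomials," arXiv:2112.05382.

[16] Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," arXiv:1703.10550.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 36(4):929–965, 1989.
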